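# Greedy Edge Orientation Is Nearly Worst-Case Optimal for Active Learning of Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategy OptSingle of Hauser and Bühlmann (2014) intervenes at the vertex that orients the most edges of the current essential graph in the worst case. We ask how much one such step is certain to achieve, and how long a whole run can take. Both answers depend on the *excess* $N$, the number of vertices minus the number of maximal cliques of the chain components. In a connected chordal graph with $\xi$ edges, we show that some vertex orients at least $\xi/(N+1)$ edges whichever DAG is true. The denominator is best possible for every $N$. It follows that OptSingle identifies the DAG after at most $N\log_2(e\xi/N)$ interventions, and on suitable graphs no deterministic strategy improves on this by $2.45N$. A second argument gives the bound $10\nu\ln(ep/\nu)$ for a DAG with $p$ vertices and verification number $\nu$. This has the optimal order in both parameters and improves the $O(\nu\log p)$ guarantee of Choo et al. (2022). A polynomial-time variant of OptSingle attains the same order.

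**Keywords:** Active learning, causal inference, interventions, greedy algorithm, chordal graph

## 1 Introduction

Observational data determines a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining uncertainty is recorded by the undirected edges of an essential graph. An intervention at one variable orients the edges at that variable, and usually others. How many others depends on the unknown DAG.

Hauser and Bühlmann (2014) proposed two rules for choosing the next intervention. OptUnb uses targets of arbitrary size and halves the clique number in each step, which gives a sharp bound on the length of a run. OptSingle uses single vertices and minimizes the worst-case number of edges left undirected. For this rule they gave no bound, and they showed on a tree with nine vertices that it can waste an intervention. In their simulations it was indistinguishable from MaxNb, the rule of He and Geng (2008) that picks a vertex with the most undirected edges. We ask whether OptSingle has a counterpart of the halving property of OptUnb, and whether its one-step optimality says anything about a whole run.

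Later work obtained guarantees by designing other strategies. The usual benchmark is the verification number $\nu$, the number of single-vertex interventions needed by someone who has guessed the DAG correctly. Greenewald et al. (2019) analyzed central-vertex strategies on trees. Squires et al. (2020) achieved a logarithmic multiple of $\nu$ on intersection-incomparable chordal graphs. Choo et al. (2022) achieved $O(\nu\log p)$ on all graphs with $p$ vertices by intervening throughout balanced clique separators. This is the best general guarantee in terms of $\nu$ and $p$ that we know of in the literature. Porwal et al. (2022) showed that the excess determines $\nu$ within a factor of two. The number of oriented edges has also been studied as an objective under a fixed budget, on average (Ghassami et al., 2018) and in the worst case on trees (Ghassami et al., 2019). OptSingle itself performs well as an experimental baseline (Squires et al., 2020) and has been given a faster implementation (Wienöbst et al., 2023), but we know of no guarantee for it on general chordal graphs.

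The standard analysis of greedy covering does not provide one. It shows that for each DAG some vertex orients a fraction $1/\nu$ of the undirected edges. OptSingle needs one vertex that is good for all DAGs at once, and the order of the quantifiers matters. In a complete graph, every DAG has a vertex that orients about $p^2/4$ edges, yet no vertex is certain to orient more than $p-1$. We prove that in a connected chordal graph the fraction $1/(N+1)\ge 1/(2\nu+1)$ can nevertheless be guaranteed without knowing the DAG.

Section 2 fixes the model. Section 3 introduces a tree that keeps track of the undirected edges. The guarantees are stated in Section 4, and Section 5 shows in what sense they are sharp. Proofs are collected in the appendix.

## 2 Model

We work in the oracle case: there are no hidden variables, and essential graphs are obtained without estimation error. We write $\mathrm{pa}_D(v)$ and $\mathrm{de}_D(v)$ for the parents and the descendants of $v$ in a DAG $D$. A vertex is not its own descendant.

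### 2.1 Interventional Essential Graphs

Let $\mathcal I$ be a family of intervention targets that contains $\emptyset$. The **$\mathcal I$-essential graph** $G=\mathcal E_{\mathcal I}(D)$ represents the class $\mathbf D(G)$ of DAGs that these interventions cannot distinguish from $D$. It has the skeleton of $D$, and an edge is directed exactly when all members of the class agree on it. The **chain components** of $G$ are the connected components formed by its undirected edges. We use the following known facts.

**Proposition 1** (Hauser and Bühlmann, 2012, 2014). *Let $G=\mathcal E_{\mathcal I}(D)$.*

*(i) $G$ has no partially directed cycle, no induced subgraph $a\to b - c$, and no undirected edge with exactly one end in some target. Its chain components are chordal.*

*(ii) $\mathbf D(G)$ consists of the DAGs obtained by orienting each chain component, independently of the others, without cycles and without v-structures.*

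*(iii) For a chain component $T$ and a further target $I$, we have $\mathcal E_{\mathcal I\cup\{I\}}(D)[T]=\mathcal E_{\{\emptyset,I\cap T\}}(D[T])$.*

*(iv) Two DAGs are indistinguishable under $\{\emptyset,\{v\}\}$ if and only if they have the same skeleton, the same v-structures and the same parents of $v$.*

Every undirected chordal graph is an observational essential graph. By (ii) and (iii), each chain component can be treated as such a graph on its own.

### 2.2 Active Learning

Let $\xi(G)$ be the number of undirected edges of $G$. The **gain** of a vertex $v$ under $D\in\mathbf D(G)$ and the **guaranteed gain** of $G$ are
$$
g(v,D):=\xi(G)-\xi\big(\mathcal E_{\mathcal I\cup\{\{v\}\}}(D)\big),\qquad \gamma(G):=\max_v\min_{D\in\mathbf D(G)}g(v,D).
$$
**OptSingle** returns a vertex that attains this maximum. A run repeats this choice on the updated essential graph until no undirected edge is left. Our results hold for every way of breaking ties.

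Let $r(H)$ be the number of maximal cliques of a graph $H$. The **excess** of $G$ is
$$
N(G):=\sum_{T}\big(|T|-r(G[T])\big),
$$
where $T$ runs over the chain components. A tree with at least one edge has excess $1$, and a complete graph on $p$ vertices has excess $p-1$.

The **verification number** $\nu(D)$ is the least number of single-vertex targets which, together with $\emptyset$, orient all edges of $D$. No single-vertex strategy that starts from observational data identifies $D$ in fewer steps.

**Proposition 2** (Porwal et al., 2022). *If $G$ is the observational essential graph of $D$, then $N(G)/2\le\nu(D)\le N(G)$.*

## 3 Graph Theoretic Background

The following property of lexicographic breadth-first search is standard; see Hauser and Bühlmann (2014, Section 3).

**Proposition 3.** *In a chordal graph, every ordering of a clique is the beginning of a topological ordering of some acyclic orientation without v-structures.*

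For the rest of this section, $H$ is a connected chordal graph and $D\in\mathbf D(H)$. Put $d(y):=|\mathrm{pa}(y)|$. Every parent set is a clique, so it is totally ordered by $D$. If $d(y)\ge1$, let $\pi(y)$ be the last parent of $y$. Then
$$
\mathrm{pa}(y)\subset \mathrm{pa}(\pi(y))\cup\{\pi(y)\},\qquad\text{and hence}\qquad d(y)\le d(\pi(y))+1. \tag{1}
$$

The next lemma collects familiar facts. The tree in part (ii) is the Hasse diagram used by Choo and Shiragur (2023).

**Lemma 1.**

*(i) The set $\{v\}\cup\mathrm{de}(v)$ is the connected component of $v$ in $H-\mathrm{pa}(v)$. In particular, $D$ has a single source.*

*(ii) The arrows $\pi(y)\to y$ form a rooted tree with the same ancestor relation as $D$. Write $(x,y]$ for the path from $x$ to a descendant $y$ in this tree, with $x$ omitted. If $x\in\mathrm{pa}(y)$, then $x$ is a parent of every vertex of $(x,y]$.*

*(iii) Let $C$ be a clique and $Z$ a component of $H-C$. If every vertex of $C$ has a neighbor in $Z$, then some vertex of $Z$ is adjacent to all of $C$.*

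Our main tool is a second tree on the same vertices. Along the $\pi$-path from the source to $y$, the in-degree starts at $0$ and rises by at most one per step. For $0\le j<d(y)$, let $u_j(y)$ be the last vertex of in-degree $j$ on this path. All later vertices of the path have in-degree greater than $j$. Therefore $u_i(u_j(y))=u_i(y)$ for $i<j$.

**Definition 1.** The **level tree** $L(D)$ is rooted at the source of $D$, and every other vertex $y$ lies directly below $u_{d(y)-1}(y)$. We write $S(u)$ for the set of vertices strictly below $u$. A vertex $u$ is **inner** if $S(u)\neq\emptyset$, and a **leaf** otherwise. We put $B(u):=S(u)\cup\{u\}\cup\mathrm{pa}(u)$.

The words "above" and "below" always refer to the level tree, while "parent" and "descendant" refer to the DAG. The vertices above $y$ are exactly $u_0(y),\dots,u_{d(y)-1}(y)$. Equivalently,
$$
S(u)=\{y\in\mathrm{de}(u)\mid d(x)>d(u)\text{ for all }x\in(u,y]\}. \tag{2}
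$$
For example, let $D$ have the arrows $i\to i+1$ and $i\to i+2$ on the vertices $1,\dots,p$. Then $2$ lies directly below $1$, and $3,\dots,p$ all lie directly below $2$.

**Lemma 2.**

*(i) $\xi(H)=\sum_u|S(u)|$.*

*(ii) The map $z\mapsto \mathrm{pa}(z)\cup\{z\}$ is a bijection from the leaves to the maximal cliques of $H$. Hence there are $N(H)$ inner vertices.*

*(iii) $B(u)$ contains the parents of all vertices of $S(u)$. The graph $H[B(u)]$ stays connected when at most $d(u)$ vertices are deleted.*

**Lemma 3.** *Let $G'=\mathcal E_{\{\emptyset,\{v\}\}}(D)$.*

*(i) Every chain component $T$ of $G'$ induces a subtree of $L(D)$, and this rooted subtree is $L(D[T])$.*

*(ii) Every $y\in\mathrm{de}(v)$ is the head of an arrow of $G'$. If $v$ has a parent $b$ such that no third vertex separates $b$ from $y$ in $H$, then $y$ is the head of at least two arrows of $G'$.*

*(iii) Every edge with no end in $\{v\}\cup\mathrm{de}(v)$ is undirected in $G'$.*

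An intervention thus cuts the level tree into pieces. Its gain is the number of pairs $(u,y)$ with $y\in S(u)$ that it separates, and it never increases the excess. Lemma 3(ii) also gives $g(v,D)\ge|\mathrm{pa}_D(v)|+|\mathrm{de}_D(v)|$, so that
$$
\gamma(H)\ \ge\ \delta(H):=\max_v\min_{D\in\mathbf D(H)}\big(|\mathrm{pa}_D(v)|+|\mathrm{de}_D(v)|\big). \tag{3}
$$

## 4 Guarantees for Greedy Intervention Targets

### 4.1 The Gain of a Single Intervention

If no vertex has a large guaranteed gain, then all large subtrees of the level tree are rooted on one path, and even there they are small on average.

**Proposition 4.** *Let $H$ be a connected chordal graph with at least one edge, and let $D\in\mathbf D(H)$. Then $L(D)$ contains a path $P=(a_1,\dots,a_k)$ of inner vertices, starting at the root, such that $1\le k\le\delta(H)$ and*

*(i) $|S(u)|\le\delta(H)$ for every $u\notin P$;*

*(ii) $\sum_{j=1}^k|S(a_j)|\le(k+1)\min\{\gamma(H),2\delta(H)\}$.*

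We call $P$ a **spine**. The proof starts from a balanced clique, in the spirit of the separator theorem of Gilbert et al. (1984). It then distributes the sum in (ii) among the $k+1$ vertices of this clique so that none receives more than $\gamma(H)$. Adding up all subtree sizes gives the one-step guarantee.

**Theorem 1.** *Every connected chordal graph $H$ satisfies*
$$
\gamma(H)\ \ge\ \frac{\xi(H)}{N(H)+1}.
$$
*On any $\mathcal I$-essential graph $G$ of excess $N\ge1$, at most $(1-\frac1{2N})^t\,\xi(G)$ edges are undirected after $t$ steps of OptSingle.*

### 4.2 The Number of Interventions

**Theorem 2.** *Let $G$ be an $\mathcal I$-essential graph with $p$ vertices, $\xi\ge1$ undirected edges and excess $N$. For every true DAG in $\mathbf D(G)$, the number $\tau$ of interventions made by OptSingle satisfies*

*(i) $\tau\le N\log_2(e\xi/N)$;*

*(ii) $\tau\le 3N+5N\ln(p/N)$.*

Part (i) follows by iterating Theorem 1. This loses a logarithm on dense graphs: on a complete graph it only gives $O(p\log p)$. Part (ii) needs the full strength of Proposition 4. Its proof compares the spines of different steps, by a selection argument modeled on the Vitali covering lemma.

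**Corollary 1.** *Let $D$ be a DAG with $p$ vertices and verification number $\nu\ge1$. Starting from the observational essential graph, OptSingle identifies $D$ after at most $10\,\nu\ln(ep/\nu)$ interventions.*

### 4.3 A Polynomial-Time Variant

The implementation of OptSingle by Hauser and Bühlmann (2014) enumerates all cliques in a neighborhood and can take exponential time. Up to a factor of two, however, Proposition 4 only involves the simpler quantity $\delta$ of Equation (3). This suggests the following rule. Where MaxNb counts the parents and children of a vertex in its chain component, the new rule counts the parents and descendants, in the worst case.

> **Algorithm 1:** MaxDesc$(G)$
>
> **Input:** an $\mathcal I$-essential graph $G$ with edge set $E$ and at least one undirected edge.
>
> 1. Set $s(v)\leftarrow\infty$ for every vertex $v$.
> 2. For each chain component $T$ and each maximal clique $K$ of $G[T]$:
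>    - compute the components of $G[T]-K$;
>    - for each $v\in K$, let $A$ be the total size of the components adjacent to $v$, and set $s(v)\leftarrow\min\{s(v),\,|K|-1+A\}$.
> 3. Return a vertex that maximizes $s$.

**Proposition 5.** *One call of MaxDesc takes time $O(p(p+|E|))$. In the setting of Theorem 2, a run of MaxDesc makes at most $3N+9N\ln(p/N)$ interventions. In the setting of Corollary 1, it makes at most $18\,\nu\ln(ep/\nu)$.*

### 4.4 Discussion

The order $\nu\log(ep/\nu)$ is never larger than $\nu\log p$, and it is smaller whenever $\nu=p^{1-o(1)}$. For $\nu\approx p/\log p$, the earlier guarantee is no better than intervening at every vertex, whereas Corollary 1 gives a ratio of $O(\log\log p)$.

Theorem 2 also holds for each chain component separately. If no chain component has more than $r$ maximal cliques, part (ii) and Proposition 2 give $\tau\le2\nu\,(3+5\ln(1+r))$. This is a bound of the form proved by Squires et al. (2020), without their restriction on the graph.

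## 5 Evaluation on Extremal Examples

The following examples show how far the results of Section 4 can be improved. All strategies considered use single-vertex targets.

**Proposition 6.**

*(i) For all $N,\ell\ge1$, there is a connected chordal graph of excess $N$ with $\xi=(N+1)(\ell+N/2)$ and $\gamma\le\ell+N$.*

*(ii) Let $G$ consist of $N$ disjoint paths with $s\ge2$ vertices each, and possibly isolated vertices. Then $G$ has excess $N$, every DAG in $\mathbf D(G)$ has verification number $N$, and every deterministic adaptive strategy needs at least $N\lfloor\log_2s\rfloor$ interventions on some DAG in $\mathbf D(G)$.*

*(iii) For all $N,\ell\ge1$, there is a forest of excess $N$ with $p=N(2^{\ell+1}-1)$ vertices on which some strategy always finishes within $2N$ interventions, while OptSingle needs $N\ell$ interventions for some DAG.*

*(iv) For every $p$ divisible by $5$, there is a tree with $p$ vertices on which MaxNb needs at least $p/5$ interventions for some DAG, however ties are broken.*

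Letting $\ell\to\infty$ in (i) shows that the denominator in Theorem 1 is best possible for each $N$.

Part (ii) is the well-known lower bound for a path (Eberhardt, 2008; Choo et al., 2022), repeated $N$ times. Here $\xi/N=s-1$, so Theorem 2(i) exceeds the lower bound by less than $(1+\log_2e)N<2.45N$. In particular, its leading constant is optimal. Taking $s=\lfloor p/\nu\rfloor$ shows that Corollary 1 has the optimal order for all $p\ge2\nu$.

These are worst-case statements over all graphs with given parameters. Part (iii), which amplifies the nine-vertex example of Hauser and Bühlmann (2014), shows that OptSingle can lose the whole factor $\log(p/\nu)$ against the best strategy for a particular graph.

Finally, OptSingle needs at most $\log_2(ep)$ interventions on any tree, by Theorem 2(i). Part (iv) therefore separates it exponentially from MaxNb, despite their similar behavior in simulations.

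## 6 Conclusion

Each step of OptSingle orients at least a fraction $1/(N+1)$ of the edges in the chain component where it intervenes, where $N$ is the excess of that component. In terms of the number of edges and the excess, a whole run matches the lower bound for paths up to an additive $O(N)$. In terms of the number of vertices and the verification number, it is worst-case optimal up to a constant factor, and so is the polynomial-time rule MaxDesc. We have not determined the best constant in Theorem 2(ii), and our analysis does not cover estimation errors.

## Appendix A: Proofs

**Proof of Lemma 1.** (i) A directed path from $v$ avoids $\mathrm{pa}(v)$, by acyclicity. Conversely, a shortest path from $v$ in $H-\mathrm{pa}(v)$ is induced and begins with an arrow out of $v$. It contains no v-structure, so it is directed. In particular, a source has every other vertex as a descendant, so it is unique.

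(ii) Let $x\in\mathrm{pa}(y)$. By (1), either $x=\pi(y)$ or $x\in\mathrm{pa}(\pi(y))$. Iterating shows that $x$ lies on the $\pi$-path from the source to $y$ and is a parent of every vertex of $(x,y]$. Both claims follow.

(iii) By Proposition 3, choose an orientation that begins with $C$. Let $z$ be the source of its restriction to $Z$. Each $c\in C$ is a parent of some $y\in Z$. By (i), applied to $H[Z]$, there is a directed path from $z$ to $y$ inside $Z$. If $c$ is a parent of a vertex of this path other than $z$, then $c$ is adjacent to the preceding vertex, because there are no v-structures. It is a parent of that vertex because $C$ comes first. Hence $c\to z$. ∎

**Proof of Lemma 2.** (i) Exactly $d(y)$ vertices lie above $y$, and $\sum_yd(y)=\xi(H)$.

(ii) By (1) and (2), $u$ is inner if and only if some $y$ has $\mathrm{pa}(y)=\mathrm{pa}(u)\cup\{u\}$. In that case the clique $\mathrm{pa}(u)\cup\{u\}$ is not maximal.

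Conversely, let $x$ be adjacent to all of $\mathrm{pa}(u)\cup\{u\}$. Then $u\to x$, and acyclicity gives $\mathrm{pa}(u)\subset\mathrm{pa}(x)$. By Lemma 1(ii), the first vertex of $(u,x]$ has parent set $\mathrm{pa}(u)\cup\{u\}$. Thus $u$ is inner.

It remains to note that a maximal clique equals $\mathrm{pa}(z)\cup\{z\}$ for exactly one $z$, namely its last vertex.

(iii) If $y\in S(u)$, then $\pi(y)\in S(u)\cup\{u\}$ by (2). Induction with (1) gives $\mathrm{pa}(y)\subset B(u)$. Now delete at most $d(u)$ vertices. Every surviving $y\in S(u)$ keeps a parent, because $d(y)>d(u)$. Following surviving parents leads from $y$ into the clique $\mathrm{pa}(u)\cup\{u\}$. ∎

**Proof of Lemma 3.** (i) If $a\to b - c$ in $G'$, then $a\to c$ by Proposition 1(i). Hence all vertices of $T$ receive arrows in $G'$ from the same set. This set is $\mathrm{pa}_D(\rho)$, where $\rho$ is the source of $D[T]$.

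For $y\in T\setminus\{\rho\}$, the set $\mathrm{pa}_D(y)$ is therefore the disjoint union of $\mathrm{pa}_D(\rho)$ and the nonempty set $\mathrm{pa}_{D[T]}(y)$. The first set precedes the second. So $\pi(y)$ is the same in $D$ and in $D[T]$, and in-degrees in these two DAGs differ by the constant $d(\rho)$. In particular, the $\pi$-path from $\rho$ to $y$ lies in $T$. As $d(\rho)\le d(y)-1$, this path contains $u_{d(y)-1}(y)$. That vertex lies directly above $y$ in both level trees.

(ii) Let $T$ be the chain component of $y$, with source $\rho$. All edges at $v$ are directed in $G'$, so $v\notin T$. The vertex $v$ lies on the $\pi$-path from the source of $D$ to $y$, and the part of this path from $\rho$ to $y$ lies in $T$. Hence $\rho\in\mathrm{de}(v)$, and $y$ receives $d(\rho)\ge1$ arrows.

Suppose that $\mathrm{pa}(\rho)=\{x\}$, and let $b\in\mathrm{pa}(v)$. Then $x=\pi(\rho)\in\{v\}\cup\mathrm{de}(v)$, so $x\ne b$. By Lemma 1(i), the set $\{\rho\}\cup\mathrm{de}(\rho)$ is a component of $H-x$. It contains $y$ but not $b$. So $x$ separates $b$ from $y$.

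(iii) Let $U$ be the complement of $\{v\}\cup\mathrm{de}(v)$. No arrow of $D$ enters $U$ from outside. Replace $D[U]$ by any acyclic orientation of $H[U]$ without v-structures. The result is acyclic, and parent sets outside $U$ are unchanged. By Proposition 1(iv), it belongs to $\mathbf D(G')$. By Proposition 3, each edge of $H[U]$ can be given either direction in this way. ∎

We now come to the structural result behind both theorems.

**Proof of Proposition 4.** Write $\gamma=\gamma(H)$ and $\delta=\delta(H)$.

*Step 1: a balanced clique.* Given a maximal clique $K$, call the components of $H-K$ its *branches*. For a branch $Z$, let $\partial Z$ be the nonempty set of vertices of $K$ that have a neighbor in $Z$. By Lemma 1(iii), some vertex of $Z$ is adjacent to all of $\partial Z$. In particular $\partial Z\neq K$. Let $Y_Z$ be the component of $H-\partial Z$ that contains $K\setminus\partial Z$. It consists of $K\setminus\partial Z$ and all branches $Z'$ with $\partial Z'\not\subset\partial Z$.

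Choose $K$ to minimize $\sum_Z3^{|Z|}$. We claim that every branch satisfies
$$
|Z|\le|Y_Z|\qquad\text{and}\qquad|Z|\le\delta. \tag{4}
$$
Suppose that $|Y_Z|<|Z|$. Let $K'$ be a maximal clique containing $\partial Z$ and a vertex of $Z$. Then $K'\subset Z\cup\partial Z$. The branches of $K'$ are $Y_Z$, the components of $H[Z\setminus K']$, and some branches of $K$ other than $Z$. The first two kinds contribute at most $3^{|Z|-1}+3^{|Z|-1}<3^{|Z|}$ to the sum. This contradicts the choice of $K$.

For the second inequality, take $v\in\partial Z$. In any DAG of $\mathbf D(H)$, the clique $\mathrm{pa}(v)$ misses $Z$ or $Y_Z$, since no edge joins these sets. Both are connected and contain a neighbor of $v$. By Lemma 1(i), one of them consists of descendants of $v$. Hence $\delta\ge\min\{|Z|,|Y_Z|\}=|Z|$.

Put $k:=|K|-1\ge1$. Every neighbor of a vertex is a parent or a descendant of it, so $k\le\delta$.

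*Step 2: the spine, and part (i).* Let $z$ be the last vertex of $K$ in $D$. Then $K=\mathrm{pa}(z)\cup\{z\}$, and $z$ is a leaf. Let $P=(a_1,\dots,a_k)$ list the vertices above $z$, so that $d(a_j)=j-1$.

Suppose that $|S(u)|>\delta$. If $|B(u)\cap K|\le d(u)$, then $B(u)\setminus K$ is connected by Lemma 2(iii). It has more than $\delta$ vertices and lies in one branch, contradicting (4). So $|B(u)\cap K|>d(u)$.

In particular $B(u)\cap K\not\subset\mathrm{pa}(u)$, so the last vertex $y$ of $B(u)\cap K$ lies in $S(u)\cup\{u\}$. If $y\ne z$, all vertices of $B(u)\cap K$ are parents of $z$. By Lemma 1(ii), they are then parents of every vertex of $(y,z]$, and these vertices have in-degree greater than $d(u)$. In either case (2) gives $z\in S(u)\cup\{u\}$. Since $z$ is a leaf and $u$ is not, $u$ lies above $z$. This proves (i).

*Step 3: the bound in terms of $\delta$.* Let $W:=\sum_j|S(a_j)|$. By Lemma 2(iii), each $B(a_j)$ contains $K$. For $y\notin K$, let $c(y)$ be the number of indices $j$ with $y\in B(a_j)$. Since $|S(a_j)|=|B(a_j)|-j$,
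$$
W=\binom{k+1}2+\sum_{y\notin K}c(y). \tag{5}
$$
Let $y\in B(a_j)$ lie in the branch $Z$. Deleting $\partial Z$ separates $y$ from $K\setminus\partial Z$, so Lemma 2(iii) gives $j\le|\partial Z|$. Also, $B(a_1)$ contains every vertex. Hence
$$
1\le c(y)\le|\partial Z|\le k\qquad(y\in Z). \tag{6}
$$

For $v\in K$, let $A(v)$ be the total size of the branches $Z$ with $v\in\partial Z$. By (5) and (6), $W\le\sum_{v\in K}(k+A(v))$. In any DAG of $\mathbf D(H)$, the clique $\mathrm{pa}(v)$ meets at most one branch. All other branches adjacent to $v$ consist of descendants of $v$. By (4), $v$ therefore always has at least $k+A(v)-\delta$ parents and descendants. The definition of $\delta$ gives $k+A(v)\le2\delta$, and so $W\le2(k+1)\delta$.

*Step 4: the bound in terms of $\gamma$.* Call $v\in K$ *light* if $k+A(v)\le\gamma$, and *heavy* otherwise. For each heavy $v$, fix $D_v\in\mathbf D(H)$ with $g(v,D_v)\le\gamma$. In $D_v$, the vertex $v$ has a parent $b_v$ in some branch $Z_v$, since otherwise its gain would be at least $k+A(v)$. All its parents then lie in $Z_v\cup\partial Z_v$.

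Put $Y_v:=Y_{Z_v}$. Let $R_v$ be the union of the branches $Z\ne Z_v$ with $v\in\partial Z\subset\partial Z_v$. By Lemma 1(i), $Y_v\cup R_v$ consists of descendants of $v$ in $D_v$. The intervention at $v$ orients the edges between $v$ and the rest of $\partial Z_v$. By Lemma 3(ii), it also orients an edge into each vertex of $Y_v\cup R_v$. Thus
$$
\gamma\ \ge\ (|\partial Z_v|-1)+|Y_v|+|R_v|. \tag{7}
$$
If $w\in K\setminus\partial Z_v$, all branches adjacent to $w$ lie in $Y_v$. Hence $k+A(w)\le(|\partial Z_v|-1)+|Y_v|\le\gamma$. We have shown:
$$
\text{if $v$ is heavy, then every vertex of } K\setminus\partial Z_v\text{ is light.} \tag{8}
$$

*Case 1: some heavy $v$ has $\partial Z_v=\{v\}$.* The sets $\{v\}$, $Z_v$, $R_v$ and $Y_v$ partition the vertices. By (6), $c=1$ on $Z_v\cup R_v$ and $c\le k$ on $Y_v\setminus K$. Moreover $\binom{k+1}2\le k^2=k|Y_v\cap K|$. Using (5), (4) and (7) in turn,
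$$
W\le|Z_v|+|R_v|+k|Y_v|\le(k+1)(|Y_v|+|R_v|)\le(k+1)\gamma .
$$

*Case 2: every heavy $v$ has $|\partial Z_v|\ge2$.* For heavy $v$, let $Y_v':=\{y\in Y_v\setminus K\mid c(y)\ge2\}$. Each $y\in Y_v'$ lies in some $B(a_j)$ with $j\ge2$. This set contains $K$ and stays connected when any one vertex is deleted. The vertex $b_v$ is adjacent to $v$, and it is joined through $Z_v$ to a second vertex of $K$. So no third vertex separates $b_v$ from $y$. By Lemma 3(ii), applied to $D_v$, we may count a second arrow into $y$ in (7). Together with $|Z_v|\le|Y_v|$, this gives
$$
\gamma\ \ge\ (|\partial Z_v|-1)+|Z_v|+|Y_v'|+|R_v|. \tag{9}
$$

We now place tokens on $K$. Each edge of $H[K]$ puts one token on one of its ends, on a light end if there is one. Each vertex $y$ of a branch $Z$ puts one token on each of $c(y)$ distinct vertices of $\partial Z$, which is possible by (6). If $c(y)=1$, it chooses a light vertex if $\partial Z$ contains one. By (5), there are $W$ tokens.

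A light vertex $v$ receives at most $k+A(v)\le\gamma$ tokens. Let $v$ be heavy. By (8), it receives at most $|\partial Z_v|-1$ tokens from edges. Its other tokens come from vertices of $Z_v$, $R_v$ or $Y_v\setminus K$, at most one from each. Every branch inside $Y_v$ is adjacent to a vertex of $K\setminus\partial Z_v$, which is light. So a vertex of $Y_v\setminus K$ that gives a token to $v$ belongs to $Y_v'$. By (9), $v$ receives at most $\gamma$ tokens. Hence $W\le(k+1)\gamma$. ∎

**Proof of Theorem 1.** We may assume that $H$ has an edge. Fix any $D\in\mathbf D(H)$ and a spine with $k$ vertices. There are $N(H)-k$ other inner vertices. Lemma 2, Proposition 4 and (3) give
$$
\xi(H)\le(k+1)\gamma(H)+(N(H)-k)\gamma(H)=(N(H)+1)\gamma(H).
$$
For general $G$, Proposition 1 shows that $\gamma(G)$ is the maximum of $\gamma$ over the chain components. Each component with an edge has excess at least $1$, so summing gives $\xi(G)\le2N(G)\gamma(G)$. The excess does not increase during a run, and the second claim follows. ∎

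**Proof of Theorem 2.** We use only one property of OptSingle:

> $(*)$ Each step takes place in a current chain component $H$ with at least one edge, and it orients at least $\gamma(H)$ edges.

By Proposition 1(iii), the steps that take place inside a given chain component again form a run with this property.

*(i)* Put $f(\xi,N):=N\log_2(e\xi/N)$ and $f(0,0):=0$. The function $f$ is increasing in $\xi$, and increasing in $N$ for $N\le\xi$. It is concave and homogeneous of degree one, hence superadditive.

We use induction on $\xi$. By superadditivity, it suffices to treat one connected chordal graph. If $\xi=1$, the run has one step and $f(1,1)>1$. Otherwise $\xi\ge N+1$. Indeed $\xi\ge p-1\ge N$, and equality throughout forces the graph to be both a tree and complete.

Let $\xi'$ and $N'$ be the parameters after the first step. Theorem 1 gives $\xi'\le\xi^*:=\xi N/(N+1)$. Also $N'\le N\le\xi^*$. By induction,
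$$
\tau\le1+f(\xi',N')\le1+f(\xi^*,N)=1+f(\xi,N)-N\log_2(1+1/N)\le f(\xi,N).
$$

*(ii)* We include a parameter $\beta$, equal to $1$ here, so that the argument can be reused for Proposition 5.

Let $D$ be the true DAG. Let $L_t$ be the forest of the level trees $L(D[T])$, where $T$ runs over the chain components just before step $t$. Let $S_t(u)$ be the set of vertices below $u$ in $L_t$. The forest $L_1$ has $N$ inner vertices. By Lemmas 2 and 3, step $t$ deletes edges from one tree of $L_t$, and its gain $g_t$ is the number of pairs $(u,y)$ with $y\in S_t(u)$ that it separates.

By $(*)$ and Proposition 4, that tree has a spine $P_t$ with $k_t$ vertices such that
$$
k_t\le g_t,\qquad |S_t(u)|\le g_t\ \text{ for its vertices }u\notin P_t,\qquad W_t:=\sum_{a\in P_t}|S_t(a)|\le\beta(k_t+1)g_t. \tag{10}
$$

At most $N$ steps delete an edge whose lower end is an inner vertex of $L_1$. Call all other steps *plain*. A plain step $t$ only detaches a set $X_t$ of leaves of $L_1$, and these sets are pairwise disjoint. For $y\in X_t$, consider the vertices above $y$ in $L_t$. Let $h_y$ be the number of them on $P_t$, and let $Q_y$ be the set of the others. Then $g_t=\sum_{y\in X_t}(|Q_y|+h_y)$. The number of plain steps therefore equals
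$$
\sum_{t\text{ plain}}\ \sum_{y\in X_t}\frac{|Q_y|}{g_t}\ +\ \sum_{t\text{ plain}}\ \sum_{y\in X_t}\frac{h_y}{g_t}. \tag{11}
$$

We bound both sums by the following observation. Let $\lambda_i\ge1$ and $\mu_i\ge0$ be finitely many numbers, and put $M(\lambda):=\sum_{i:\,\lambda_i\le\lambda}\mu_i$. If $M(\lambda)\le\min\{\alpha N\lambda,\,p\}$ for all $\lambda\ge1$, then
$$
\sum_i\frac{\mu_i}{\lambda_i}=\int_1^\infty\frac{M(\lambda)}{\lambda^2}\,d\lambda\ \le\ \alpha N\ln\frac pN+N. \tag{12}
$$
To see the inequality, split the integral at $p/N$.

*The first sum.* For $y\in X_t$ with $Q_y\ne\emptyset$, put $\mu_y:=1$ and $\lambda_y:=g_t/|Q_y|\ge1$. Clearly $M\le p$. Fix $\lambda$, and go through the leaves with $\lambda_y\le\lambda$ in order of removal. Select $y$ if $Q_y$ is disjoint from the sets of all previously selected leaves. The selected sets are disjoint and consist of inner vertices of $L_1$, so their total size is at most $N$.

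For each leaf $y'$ considered, $Q_{y'}$ meets $Q_y$ for some selected $y\in X_t$ that is removed no later than $y'$. Let $u$ be the highest vertex of $Q_y$. Edges are only ever deleted, so $y'\in S_t(u)$. By (10), $|S_t(u)|\le g_t\le\lambda|Q_y|$. Summing over the selected leaves gives $M(\lambda)\le N\lambda$. By (12), the first sum in (11) is at most $N\ln(p/N)+N$.

*The second sum.* For a plain step $t$, put
$$
\lambda_t:=\frac{g_t}{k_t}\ge1,\qquad \mu_t:=\sum_{y\in X_t}\frac{h_y}{k_t}\le|X_t|.
$$
The second sum equals $\sum_t\mu_t/\lambda_t$, and again $M\le p$. Define the *core* of a spine $(a_1,\dots,a_k)$ as $\{a_j,\dots,a_k\}$, where $j=\lceil k/2\rceil$. Fix $\lambda$, and go through the plain steps with $\lambda_t\le\lambda$ in chronological order. Select a step if its core is disjoint from all previously selected cores. Assign each step $s$ considered to a selected step $t\le s$ whose core meets its own.

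Fix a selected step $t$, with $P_t=(a_1,\dots,a_k)$ and $j=\lceil k/2\rceil$. Let $s$ be assigned to $t$. Then $P_s$ contains some $a_i$ with $i\ge j$. The tree of $L_s$ containing $a_i$ is a subtree of a tree of $L_t$. So its root is $a_l$ for some $l\le i$, and $P_s$ begins with $a_l,\dots,a_i$. In particular, $i\le l-1+k_s$.

A leaf $y\in X_s$ lies below the first $h_y$ vertices of $P_s$, where $1\le h_y\le k_s$. In $L_t$, the number of vertices of $P_t$ above $y$ is therefore at least
$$
\min\{l-1+h_y,\ i\}\ \ge\ \frac{i\,h_y}{k_s}\ \ge\ \frac{j\,h_y}{k_s}.
$$
Thus the leaves in $X_s$ contribute at least $j\mu_s$ to $W_t$. The sets $X_s$ are disjoint, so (10) gives
$$
\sum_{s\text{ assigned to }t}\mu_s\ \le\ \frac{W_t}{j}\ \le\ \frac{\beta\lambda\,k(k+1)}{j}\ \le\ 4\beta\lambda\,(k-j+1).
$$
The last inequality holds because $4j(k-j+1)$ equals $(k+1)^2$ for odd $k$ and $k(k+2)$ for even $k$.

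The number $k-j+1$ is the size of the core. The selected cores are disjoint sets of inner vertices of $L_1$, so $M(\lambda)\le4\beta N\lambda$. By (12), the second sum in (11) is at most $4\beta N\ln(p/N)+N$.

Adding the steps that are not plain, we obtain
$$
\tau\le3N+(1+4\beta)\,N\ln(p/N). \tag{13}
$$
With $\beta=1$, this is (ii). ∎

**Proof of Corollary 1.** The function $\varphi(x):=x\ln(ep/x)$ is increasing on $(0,p]$. Theorem 2(ii) and Proposition 2 give $\tau\le5\varphi(N)\le10\varphi(N/2)\le10\varphi(\nu)$. ∎

**Proof of Proposition 5.** Let $H$ be the chain component of $v$. By Proposition 3, the possible parent sets of $v$ in $H$ are exactly the cliques $C$ in its neighborhood. By Lemma 1(i), the parents and descendants of $v$ are then its neighbors together with the other vertices reachable from $v$ in $H-C$. This set shrinks as $C$ grows. Its minimum size is therefore attained at $C=K\setminus\{v\}$ for a maximal clique $K$, and it equals $s(v)$.

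The chain components have at most $p$ maximal cliques in total, and these can be read off a perfect elimination ordering. Each requires one graph search. This gives the running time.

By Lemma 3(ii), a step of MaxDesc in a chain component $H$ orients at least $\delta(H)$ edges. Proposition 4 then yields (10) with $\beta=2$. The derivation of (13) used the strategy only through (10), so $\tau\le3N+9N\ln(p/N)$. The bound in terms of $\nu$ follows as in Corollary 1. ∎

**Proof of Proposition 6.** (i) Take a clique $K$ with $N+1$ vertices, and attach $\ell$ pendant vertices to each of them. The excess is $N$, and $\xi=(N+1)(\ell+N/2)$. For $v\in K$, choose an orientation that begins with $K$ and has $v$ last in $K$. By Lemma 3(iii), only the $\ell+N$ edges at $v$ become directed. In any such orientation, a pendant vertex has gain $1$.

The remaining examples are forests. An orientation of a tree $H$ without v-structures is determined by its source, which can be any vertex. By Lemma 3, an intervention at $v$ leaves undirected exactly the edges of the component of $H-v$ that contains the source. If $v$ is the source, it leaves none.

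(ii) Each path has excess $1$ and is verified by one intervention at its source. Suppose a strategy intervenes in a current undirected path with $s'\ge2$ vertices. An adversary places the source on the larger side, which has at least $\lfloor s'/2\rfloor$ vertices. This lowers $\lfloor\log_2s'\rfloor$ by at most one. Each of the $N$ paths therefore needs $\lfloor\log_2s\rfloor$ interventions.

(iii) Let $F_\ell$ be the tree with a center $w$ adjacent to $v_1,\dots,v_\ell$, where $v_i$ has $2^i-1$ further pendant neighbors. It has $2^{\ell+1}-1$ vertices. An intervention at $w$ leaves at most one undirected star, so two interventions always suffice.

The largest component of $F_\ell-v_\ell$ has $2^\ell-1$ vertices. Deleting any other vertex leaves a component with at least $2^\ell$ vertices. So $v_\ell$ is the unique choice of OptSingle within $F_\ell$. If the source is $w$, this leaves $F_{\ell-1}$ undirected, and the run takes $\ell$ steps. Now take $N$ disjoint copies of $F_\ell$.

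(iv) Let $n=p/5$. Take a path $w_1,\dots,w_n$, join each $w_i$ to a new vertex $v_i$, and attach three pendant vertices to each $v_i$. Let $w_1$ be the source. Each $v_i$ has four neighbors, and every other vertex has at most three. An intervention at $v_i$ orients only its own four edges. Hence MaxNb intervenes at all of $v_1,\dots,v_n$. ∎
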